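\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\aVal}{\mathrm{aVal}}
\newcommand{\cVal}{\mathrm{cVal}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Dh}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\title{Maximal chains of strategies for $\omega$-regular and mean payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game on a finite graph with more than two payoffs, a strategy need not lie below an admissible one. Basset, Jecker, Pauly, Raskin and Van den Bogaard showed that in generalised safety/reachability games, every finite memory strategy lies below a maximal chain of finite memory strategies realized by an automaton with one decreasing counter.

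We extend their theorem to all finitely-valued $\omega$-regular payoffs, and from single strategies to a class of chains that includes all those realized by their automata. The automata have to be strengthened: $k$ counters with resets suffice if every threshold of the payoff, other than the two extreme ones, has a deterministic Streett automaton with $k$ pairs. For prefix-independent payoffs this number is optimal, and the original automata suffice exactly when those thresholds are co-B\"uchi. In mean-payoff games, every finite memory strategy lies below a maximal chain realized with one energy counter. In generalised safety/reachability games, it is decidable in polynomial time whether a chain given by one of the original automata is maximal.
\end{abstract}

\section{Introduction}

A player who cannot force her best payoff, and who knows nothing about the aims of the others, can still discard her dominated strategies. In win/lose games on graphs this advice is complete: Berwanger~\cite{Ber} proved that every strategy lies below an \emph{admissible}, that is undominated, strategy. With three payoffs it is not. Suppose that a player may settle for a medium payoff or wait for help, and loses if she waits forever. Then she can improve any strategy that eventually settles by waiting one more round~\cite[Example~9]{BPRS}.

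Basset, Jecker, Pauly, Raskin and Van den Bogaard~\cite{BJPRV} therefore proposed to compare \emph{chains} of strategies. Among finite memory strategies, they obtain a maximal chain above every chain from Zorn's Lemma. Their main theorem makes this concrete for generalised safety/reachability games~\cite[Theorem~35]{BJPRV}. There, every finite memory strategy lies below an admissible one or below a maximal \emph{uniform} chain, realized by a \emph{parameterized automaton}: a Mealy automaton that can count down once from a parameter $n$. They suggest that their results should carry over to $\omega$-regular objectives.

\paragraph{Our contributions.}
We determine what is needed for this extension. Throughout, maximality is understood among chains of finite memory strategies, as in~\cite{BJPRV}.

Our main result is Theorem~\ref{thm:main}. It applies to every payoff with finitely many values and $\omega$-regular thresholds. Its input is any \emph{regular chain} (Definition~\ref{def:regular}); finite memory strategies and uniform chains are special cases. It provides a maximal regular chain above the input, realized with $k$ counters that can be reset. Here $k$ is the number of Streett pairs needed for the inner thresholds of the payoff (Definition~\ref{def:index}). If these thresholds are co-B\"uchi, a parameterized automaton suffices. The result is stronger than~\cite[Theorem~35]{BJPRV} already for generalised safety/reachability games, where it puts a maximal uniform chain above every uniform chain. Some restriction on the input chain is unavoidable~\cite[Example~36]{BJPRV}.

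For every prefix-independent payoff in this class, the number $k$ is optimal in our automaton model, and parameterized automata suffice only in the co-B\"uchi case (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}). In particular, the theorem of~\cite{BJPRV} does not extend verbatim to $\omega$-regular payoffs. It fails for the limit superior of three weights.

The method also covers mean-payoff games, where one energy counter realizes a maximal chain above any single finite memory strategy (Theorem~\ref{thm:mp}). Finally, in generalised safety/reachability games our construction takes polynomial time, and maximality of a uniform chain is decidable in polynomial time (Theorem~\ref{thm:ptime}).

The proofs describe a chain by a finite object that we call a \emph{plan}. It records the behaviour to which the chain converges and the payoff that the chain eventually guarantees at each point. We make a plan maximal by two operations on finite graphs, and introduce counters only at the end.

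\paragraph{Related work.}
Admissibility in win/lose games on graphs is studied in~\cite{Ber,Fae}. Brenguier, P\'erez, Raskin and Sankur~\cite{BPRS} characterized the admissible strategies of quantitative games by antagonistic and cooperative values, and our firm nodes adapt their criterion. The idea of improving a strategy by repeatedly switching to one that is worst-case optimal and leaves room for cooperation is taken from~\cite{BJPRV}. Pauly~\cite[Corollary~20]{Pau} showed that dominance between two given uniform chains is decidable for $\omega$-regular payoffs. To our knowledge, the existence theorem of~\cite{BJPRV} had not been extended.

Approximating an objective from within by bounded counters is a known technique. It underlies the permissive strategies of Bernet, Janin and Walukiewicz~\cite{BJW} and the separating automata for parity and mean-payoff objectives, for which see~\cite{CFGO}. Our monitors are of this kind. The counters with resets are essentially those of B-automata~\cite{Col}.

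\section{Background}

\subsection{Games on finite graphs}

A \emph{game} consists of a finite directed graph $(V,E)$ without dead ends, a partition $V=V_1\uplus V_2$, an initial vertex $v_0$, and a bounded real payoff $p$ on the infinite paths from $v_0$. The \emph{protagonist} moves at $V_1$ and receives $p$. All other players are merged into the \emph{antagonist}, who moves at $V_2$. A \emph{history} is a finite path from $v_0$. A \emph{strategy} (of the protagonist, unless we say otherwise) chooses a successor after each history ending in $V_1$. Paths that obey $\sigma$ are \emph{compatible} with $\sigma$, and the infinite ones are its \emph{outcomes}. We speak of strategies \emph{from $v$} when $v$ replaces $v_0$. A \emph{lasso} is an ultimately periodic infinite path.

\paragraph{Values and dominance.}
For $h$ compatible with $\sigma$, let $\aVal(h,\sigma)$ and $\cVal(h,\sigma)$ be the infimum and supremum of $p$ over the outcomes of $\sigma$ that extend $h$. As $h$ grows, the first can only increase and the second can only decrease. Put $\aVal(h)=\sup_\sigma\aVal(h,\sigma)$.

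We write $\sigma\preceq\tau$ if $\tau$ earns at least as much as $\sigma$ against every strategy of the antagonist, and $\sigma\prec\tau$ if moreover $\tau\not\preceq\sigma$. A strategy $\sigma$ is \emph{admissible} if there is no $\tau$ with $\sigma\prec\tau$. A \emph{split} of $\sigma$ and $\tau$ is a history compatible with both at which they choose different moves. The first item below is the criterion of~\cite[Lemma~24]{BJPRV}, which goes back to~\cite{BPRS}.

\begin{lemma}\label{lem:split}
Let $\sigma$ and $\tau$ be strategies.
\begin{enumerate}
\item[(a)] $\sigma\preceq\tau$ if and only if $\cVal(h,\sigma)\le\aVal(h,\tau)$ at every split $h$.
\item[(b)] If $\sigma\preceq\tau$ and $h$ is compatible with both, then $\aVal(h,\sigma)\le\aVal(h,\tau)$ and $\cVal(h,\sigma)\le\cVal(h,\tau)$.
\item[(c)] If $\sigma\preceq\tau$, $h$ is compatible with $\sigma$, and $\cVal(h',\sigma)>\aVal(h')$ for all proper prefixes $h'$ of $h$, then $h$ is compatible with $\tau$.
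\end{enumerate}
\end{lemma}
\begin{proof}
Against a fixed antagonist, the two outcomes coincide or part at a split. Conversely, the antagonist can steer towards any split and then behave independently in the two subtrees. This gives (a). For (b), consider only the antagonists that follow $h$. For (c), note that $\aVal(h',\tau)\le\aVal(h')$, so by (a) no proper prefix $h'$ of $h$ is a split.
\end{proof}

\paragraph{Outlines and finite memory.}
An \emph{outline} is a finite directed graph $H$ with an initial node from which all nodes are reachable. Each node $x$ has a label $\bar x\in V$, and the initial node has label $v_0$. A node without successors is \emph{terminal}. For every other node $x$ we require the following.
\begin{itemize}
\item If $\bar x\in V_1$, then $x$ has exactly one successor, labelled by a successor of $\bar x$.
\item If $\bar x\in V_2$, then the labelling is a bijection from the successors of $x$ to those of $\bar x$.
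\end{itemize}
A path from the initial node is determined by its labels, and we identify the two. The finite such paths are the \emph{$H$-histories}. A strategy \emph{departs} from $H$ at an $H$-history ending in a non-terminal node if it makes a different move there than $H$.

A \emph{finite memory strategy} is one described by an outline without terminal nodes. This is the usual notion: take the product of a Mealy automaton with the game graph.

\paragraph{Chains.}
A \emph{chain} is a sequence $\Ch=(\sigma_n)_{n\in\N}$ of finite memory strategies with $\sigma_n\preceq\sigma_{n+1}$. A single strategy is regarded as a constant chain. We write $\Ch\sqsubseteq\Dh$, and say that $\Ch$ is \emph{below} $\Dh$, if each member of $\Ch$ is $\preceq$ some member of $\Dh$. Two chains are \emph{equivalent} if each is below the other. A chain $\Ch$ is \emph{maximal} if $\Ch\sqsubseteq\Dh$ implies $\Dh\sqsubseteq\Ch$. There are only countably many finite memory strategies, so longer ordinal-indexed chains add nothing up to equivalence~\cite[Corollary~7]{BJPRV}. ``Almost all'' means all but finitely many.

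\subsection{Payoffs}

Let $A$ be a finite alphabet and $f:A^\omega\to\R$. A game \emph{has payoff $f$} if some of its vertices, including at least one on each cycle, carry letters of $A$, and $p(\rho)$ is the value of $f$ on the word read along $\rho$.

A Streett automaton has pairs $(R_i,F_i)$ of sets of states. A run is accepting if, for each $i$, it visits $F_i$ infinitely often or $R_i$ finitely often. All our automata on words are deterministic and complete.

\begin{definition}\label{def:index}
The payoff $f$ is \emph{regular} if it has finitely many values and each \emph{threshold} $L_b=\{w\mid f(w)\ge b\}$ is $\omega$-regular. A value $b$ of $f$, and its threshold, is \emph{inner} if $\min f<b<\max f$. The \emph{index} of $f$ is the least $k$ such that each inner threshold is recognized by a Streett automaton with $k$ pairs. We call $f$ \emph{co-B\"uchi} if each inner threshold is recognized with a single pair of the form $(R,\emptyset)$.
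\end{definition}

The infimum, supremum and limit inferior of a sequence over a finite set of weights are co-B\"uchi payoffs. In a \emph{generalised safety/reachability game}, some vertices are absorbing leaves with integer payoffs, and a path that reaches no leaf pays $0$. This is the limit inferior payoff with weight $0$ outside the leaves. In a \emph{mean-payoff game}, the vertices have integer weights and $p$ is the limit inferior of the average weight.

\begin{definition}
A game is \emph{tame} if it has the following properties.
\begin{enumerate}
\item[(T1)] The payoff is defined on all infinite paths, and is unchanged when a finite prefix is removed. Hence $\aVal(h)$ depends only on the last vertex of $h$.
\item[(T2)] From each vertex $v$, some finite memory strategy guarantees $\aVal(v)$.
\item[(T3)] Let $x$ be a node of a finite graph labelled by $V$ so that edges map to edges. If there are infinite paths from $x$, then the supremum and the infimum of their payoffs are attained by lassos.
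\end{enumerate}
\end{definition}

Mean-payoff games are tame. Property (T2) is proved in~\cite{EM}, and the extreme payoffs in (T3) are means of simple cycles.

A game with a regular payoff becomes tame after taking its product with automata for the thresholds. The payoff then depends only on the set of vertices seen infinitely often. Property (T2) is the B\"uchi--Landweber theorem~\cite{BL}, and (T3) holds because a non-empty $\omega$-regular set contains an ultimately periodic word. The product changes neither the finite memory strategies nor the dominance relation.

In a tame game, call a vertex $v$ \emph{hopeful} if some strategy from $v$ guarantees $\aVal(v)$ and has an outcome that pays more. Otherwise $v$ is \emph{hopeless}.

\begin{lemma}\label{lem:pi}
In a tame game, for each vertex $v$ there is a finite memory strategy $\pi_v$ from $v$ that guarantees $\aVal(v)$ and, if $v$ is hopeful, has an outcome that pays more.
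\end{lemma}
\begin{proof}
For hopeless $v$ use (T2). Let $v$ be hopeful, $a=\aVal(v)$ and $U=\{u\mid\aVal(u)\ge a\}$. The outcomes of a strategy guaranteeing $a$ stay in $U$. By (T3), $U$ therefore contains a lasso from $v$ that pays more than $a$. Follow this lasso. If the antagonist deviates, the new vertex is still in $U$, and we continue with a strategy from (T2).
\end{proof}

We fix these strategies $\pi_v$. They also show that admissible strategies need no separate treatment in our statements.

\begin{observation}
In a tame game, a finite memory strategy $\sigma$ that is maximal as a constant chain is admissible.
\end{observation}
\begin{proof}
Suppose $\sigma\prec\tau$. By Lemma~\ref{lem:split}(a) there is a split $h$, ending in $v$ say, with $\cVal(h,\sigma)\le\aVal(h,\tau)\le\aVal(v)$ and $\aVal(h,\sigma)<\cVal(h,\tau)$. Switching from $\sigma$ to $\pi_v$ at $h$ gives a finite memory strategy $\sigma'\succeq\sigma$. Either $\aVal(h,\sigma)<\aVal(v)$, or $\tau$ shows that $v$ is hopeful. In both cases $\sigma\prec\sigma'$.
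\end{proof}

\subsection{Counter automata}

\begin{definition}
A \emph{$k$-counter automaton} is an outline without terminal nodes in which each node $x$ carries
\begin{itemize}
\item for each of $k$ counters, one of the instructions \emph{keep}, \emph{decrement} and \emph{reset};
\item a finite memory strategy $\psi_x$ from $\bar x$.
\end{itemize}
It \emph{realizes} the following sequence $(\sigma_n)_{n\in\N}$. The strategy $\sigma_n$ starts with all counters at $n$, follows the outline and executes the instructions of the nodes it visits, where a reset restores the value $n$. If a node $x$ asks to decrement a counter that is at $0$, an \emph{alarm} occurs, and $\sigma_n$ plays $\psi_x$ from then on.
\end{definition}

A \emph{parameterized automaton}~\cite[Definition~32]{BJPRV} is a Mealy automaton with one counter, initialized to $n$. In designated memory states it tests the counter, and decrements it if it is positive. It is thus a $1$-counter automaton without resets, in which $\psi_x$ is the behaviour with an empty counter. A chain that it realizes is called \emph{uniform}.

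\begin{example}\label{ex:bits}
The following variant of the \emph{Help-me?} game of~\cite{BJPRV} is played in rounds. The protagonist either quits, for payoff $1$, or waits. If she waits, the antagonist either helps, for payoff $2$, or announces a bit and starts a new round. An infinite sequence of rounds pays the limit superior of the bits. Let $t_n$ quit after $n+1$ consecutive zeros. Then $t_0\prec t_1\prec\cdots$, and this chain is realized by a counter that is decremented on $0$ and reset on $1$. Section~\ref{sec:lower} shows that resets cannot be avoided here.
\end{example}

\section{Plans and maximal chains}\label{sec:plans}

Throughout this section the game is tame.

\subsection{The chain of a plan}

A \emph{promise} on an outline $H$ is a real function $g$ on its nodes that does not decrease along edges. For an $H$-history $h$, we write $g(h)$ for the promise at its last node. Along an infinite path of $H$ the promise is eventually constant. The path is \emph{good} if its payoff is at least this constant, and \emph{bad} otherwise. Adding or removing a finite prefix does not affect this.

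A node $x$ is an \emph{exit} if there is a finite memory strategy $\phi_x$ from $\bar x$ all of whose outcomes pay exactly $g(x)$.

\begin{definition}
The pair $P=(H,g)$ is a \emph{plan} if every terminal node is an exit and every bad path visits exits infinitely often.
\end{definition}

The word ``exactly'' matters. A strategy that gives up at $x$ but might still earn more than $g(x)$ need not be dominated by one that gives up later. In Example~\ref{ex:bits}, we get a plan by always waiting, with promise $1$ until help arrives and $2$ afterwards.

A \emph{tree} is a prefix-closed set of words. A \emph{branch} is an infinite word all of whose prefixes are in the tree. A tree of $H$-histories is \emph{good} if it is a regular language and all its branches are good paths. A \emph{monitor} for $P$ is a sequence $S_0\subseteq S_1\subseteq\cdots$ of good trees such that every good tree is contained in some $S_n$. Monitors exist, because there are countably many good trees and they are closed under finite unions.

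Fix a monitor and the strategies $\phi_x$. Let $\sigma_n$ follow $H$ until the first history that ends in a terminal node, or that ends in an exit and lies outside $S_n$. We say that $\sigma_n$ \emph{stops} there. From then on it plays $\phi_x$, where $x$ is the node reached. This is a finite memory strategy. An $H$-history is \emph{live} for $\sigma_n$ if $\sigma_n$ stops at none of its proper prefixes. In particular, an $H$-history whose proper prefixes lie in $S_n$ is live.

\begin{lemma}\label{lem:chain}
Let $P=(H,g)$ be a plan.
\begin{enumerate}
\item[(a)] An outcome on which $\sigma_n$ never stops is good. If $h$ is live for $\sigma_n$, then $\aVal(h,\sigma_n)\ge g(h)$.
\item[(b)] $g(x)\le\aVal(\bar x)$ for every node $x$.
\item[(c)] $\Ch_P=(\sigma_n)_{n\in\N}$ is a chain.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An outcome without a stop is a branch of $S_n$, or visits no exit after leaving $S_n$. In both cases it is good, so it pays at least $g(h)$ for each prefix $h$. An outcome that stops at an extension $h'$ of $h$ pays $g(h')\ge g(h)$.

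(b) Finite trees are good, so every $H$-history is live for some $\sigma_n$. Apply (a).

(c) The strategy $\sigma_{n+1}$ never stops earlier than $\sigma_n$. So any split $h$ of the two has a prefix $h'$ at which $\sigma_n$ stops, and $h'$ is live for $\sigma_{n+1}$. Hence
\[\cVal(h,\sigma_n)=g(h')\le\aVal(h',\sigma_{n+1})\le\aVal(h,\sigma_{n+1}),\]
and Lemma~\ref{lem:split}(a) applies.
\end{proof}

For a strategy $\tau$, let $K_P(\tau)$ be the tree of $H$-histories $h$ that are compatible with $\tau$ and satisfy $\cVal(h,\tau)>g(h)$. We say that $\tau$ \emph{respects} $P$ if
\begin{enumerate}
\item[(i)] no history in $K_P(\tau)$ ends in a terminal node, and $\tau$ departs from $H$ at none of them;
\item[(ii)] every branch of $K_P(\tau)$ is good.
\end{enumerate}

\begin{lemma}\label{lem:absorb}
Every member of $\Ch_P$ respects $P$. Every finite memory strategy that respects $P$ is below $\Ch_P$.
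\end{lemma}
\begin{proof}
If $\sigma_n$ stops at $h$, then $\cVal(h,\sigma_n)=g(h)$. So $K_P(\sigma_n)$ contains no stop. This gives (i), and (ii) follows from Lemma~\ref{lem:chain}(a).

Let $\tau$ have finite memory and respect $P$. By (T1), $K_P(\tau)$ is recognized by the product of $H$ with an outline of $\tau$. It is therefore a good tree, and is contained in some $S_n$. Let $h$ be a split of $\tau$ and $\sigma_n$. Both strategies follow $H$ on $K_P(\tau)$, so $h\notin K_P(\tau)$. Let $h'$ be the shortest prefix of $h$ outside $K_P(\tau)$. By (i) it is an $H$-history, and it is live for $\sigma_n$. Thus
\[\cVal(h,\tau)\le\cVal(h',\tau)\le g(h')\le\aVal(h',\sigma_n)\le\aVal(h,\sigma_n),\]
and $\tau\preceq\sigma_n$ by Lemma~\ref{lem:split}(a).
\end{proof}

In particular, up to equivalence $\Ch_P$ depends neither on the monitor nor on the strategies $\phi_x$.

\subsection{The plan of a chain}

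Let $\Ch=(\tau_i)_{i\in\N}$ be a chain. For a history $h$ compatible with almost all $\tau_i$, put
\[g_\Ch(h)=\sup\{\aVal(h,\tau_i)\mid h\text{ is compatible with }\tau_i\}.\]
By Lemma~\ref{lem:split}(b) this is the limit of a non-decreasing sequence. Consequently $g_\Ch$ does not decrease when $h$ is extended.

\begin{definition}\label{def:regular}
The chain $\Ch$ \emph{follows} an outline $H$ if
\begin{itemize}
\item every $H$-history is compatible with almost all $\tau_i$;
\item $\cVal(h,\tau_i)\le g_\Ch(h)$ whenever $h$ ends in a terminal node and is compatible with $\tau_i$.
\end{itemize}
It is \emph{regular} if it follows some outline $H$ such that $g_\Ch(h)$ depends only on the last node of the $H$-history $h$.
\end{definition}

\begin{observation}\label{obs:uniform}
Uniform chains, and in particular single finite memory strategies, are regular.
\end{observation}
\begin{proof}
Let $H$ be the outline of the automaton. Let $a_n(x)$ be the payoff it guarantees when started in the node $x$ with counter $n$. Suppose that $h$ ends in $x$ and has $m$ decrements before its last node. For $n\ge m$, the history $h$ is compatible with $\sigma_n$ and $\aVal(h,\sigma_n)=a_{n-m}(x)$. So $g_\Ch(h)=\lim_n a_n(x)$.
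\end{proof}

\begin{lemma}\label{lem:limit}
Let $\Ch$ follow $H$.
\begin{enumerate}
\item[(a)] If $P=(H,g)$ is a plan and $g_\Ch(h)=g(h)$ for all $H$-histories $h$, then $\Ch\sqsubseteq\Ch_P$.
\item[(b)] If $p$ has finitely many values, then $(H,\hat g)$ is a plan, where
\[\hat g(x)=\max\{g_\Ch(h)\mid h\text{ is an $H$-history ending in }x\}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be an $H$-history compatible with $\tau_i$. If $h$ ends in a terminal node, or $\tau_i$ departs from $H$ at $h$, then
\begin{equation}\label{eq:depart}
\cVal(h,\tau_i)\le g_\Ch(h).
\end{equation}
In the first case this is part of the definition. In the second, $h$ is a split of $\tau_i$ and some later $\tau_j$, and Lemma~\ref{lem:split}(a) applies.

(a) By Lemma~\ref{lem:absorb} it suffices to show that each $\tau_i$ respects $P$. Condition (i) follows from~\eqref{eq:depart}. Let $\rho$ be a branch of $K_P(\tau_i)$ and let $j\ge i$. A split $h$ of $\tau_i$ and $\tau_j$ on $\rho$ would satisfy $\cVal(h,\tau_i)\le\aVal(h,\tau_j)\le g(h)$, which contradicts $h\in K_P(\tau_i)$. So $\rho$ is an outcome of all these $\tau_j$. Hence $p(\rho)\ge g_\Ch(h)=g(h)$ for all prefixes $h$ of $\rho$, and $\rho$ is good.

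(b) The function $\hat g$ is a promise, since $g_\Ch$ does not decrease along histories. For each node $x$, choose a history $h_x$ ending in $x$ and a member $\tau^x$ of $\Ch$ compatible with it such that $\aVal(h_x,\tau^x)=\hat g(x)$. If $x$ is terminal, then by~\eqref{eq:depart} all outcomes of $\tau^x$ after $h_x$ pay $\hat g(x)$. So $x$ is an exit.

Consider a bad path, and any tail $\rho$ of it on which $\hat g$ has a constant value $b$. Let $x$ be the first node of $\rho$. The continuation of $h_x$ along $\rho$ pays less than $b$, so it is not an outcome of $\tau^x$. Let $h$ be its longest prefix compatible with $\tau^x$. Then $h$ extends $h_x$, and $\tau^x$ departs from $H$ at $h$. By~\eqref{eq:depart},
\[b\le\aVal(h,\tau^x)\le\cVal(h,\tau^x)\le g_\Ch(h)\le\hat g(h)=b.\]
So the last node of $h$ is an exit, and it lies on $\rho$. As the tail can start arbitrarily late, the path visits exits infinitely often.
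\end{proof}

\subsection{Rigid plans}

We next modify a plan so that no chain above it can converge to a different behaviour.

\begin{definition}
A node $x$ of a plan is \emph{firm} if it has a \emph{witness}, which is either
\begin{itemize}
\item a good lasso from $x$ that pays more than $\aVal(\bar x)$, or
\item a finite path from $x$ to a node $y$ with $g(y)>\aVal(\bar x)$.
\end{itemize}
The \emph{worth} of the witness is its payoff in the first case and $g(y)$ in the second. A plan is \emph{rigid} if all non-terminal nodes are firm, and for each terminal node $x$ the vertex $\bar x$ is hopeless and $g(x)=\aVal(\bar x)$.
\end{definition}

By Lemma~\ref{lem:chain}(b), terminal nodes are never firm.

\begin{lemma}\label{lem:graft}
For every plan $P$ there is a rigid plan $P'=(H',g')$ with $\Ch_P\sqsubseteq\Ch_{P'}$. It has a set of nodes, called \emph{roots}, that includes all terminal nodes and on which $g'(x)=\aVal(\bar x)$. If $P$ has no bad path, then every bad path of $P'$ visits roots infinitely often.
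\end{lemma}
\begin{proof}
For each vertex $v$ we define a plan $P_v$ from $v$, with constant promise $\aVal(v)$. Its initial node is the root $r_v$. If $v$ is hopeless, $P_v$ consists of the terminal node $r_v$, which is an exit because of $\pi_v$. If $v$ is hopeful, its outline is that of $\pi_v$. Then all its paths are good, and $r_v$ is firm by (T3).

Take the disjoint union of $P=(H,g)$ and all $P_v$. Delete every node that is neither a root nor firm in its own plan. Redirect each edge into a deleted node $z$ to $r_{\bar z}$. The initial node is that of $P$, or $r_{v_0}$ if it was deleted. Let $P'$ be the reachable part. The promise does not decrease along redirected edges, by Lemma~\ref{lem:chain}(b). The terminal nodes of $P'$ are roots of hopeless vertices.

\emph{$P'$ is a plan.} Let $\rho$ be a bad path. If it uses finitely many redirected edges, one of its tails is a bad path of one of the original plans. That plan must be $P$, and so $\rho$ visits exits infinitely often. This also proves the last claim of the lemma.

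Suppose instead that $\rho$ uses infinitely many redirected edges, and let $a$ be its eventual promise. Each sufficiently late one leads from some $P_v$ to some $r_u$, with $\aVal(v)=\aVal(u)=a$. It replaces an edge to a non-firm node $z$ of $P_v$ with $\bar z=u$. All outcomes of $\pi_v$ continued from $z$ pay at least $a$. They pay at most $a$ by (T3), since $z$ is not firm. So $r_u$ is an exit.

\emph{$P'$ is rigid.} Let $x$ be a non-terminal node, and take a witness for it in its original plan. If the witness meets no deleted node, it survives in $P'$. Otherwise let $z$ be the first deleted node on it. As $z$ is not firm, the worth of the witness is at most $\aVal(\bar z)$. So $g'(r_{\bar z})=\aVal(\bar z)>\aVal(\bar x)$, and the path from $x$ to $r_{\bar z}$ is a witness in $P'$.

\emph{$\Ch_P$ is below $\Ch_{P'}$.} Let $\sigma$ be a member of $\Ch_P$. We claim that each history in $K_{P'}(\sigma)$ runs through firm nodes of $H$ only. A shortest counterexample $h$ is an $H$-history that ends in a non-firm node $z$ of $H$, so that $g'(h)=\aVal(\bar z)$. Its proper prefixes lie in $K_P(\sigma)$, which contains no stop, so $h$ is live for $\sigma$. By (T3), the value $\cVal(h,\sigma)$ is attained by a lasso. On this outcome, $\sigma$ either stops at a node $y$ reachable from $z$ and earns $g(y)$, or follows a good lasso of $H$ from $z$. Since $z$ is not firm, we get $\cVal(h,\sigma)\le\aVal(\bar z)=g'(h)$, a contradiction.

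Thus $K_{P'}(\sigma)\subseteq K_P(\sigma)$, and on these histories the two plans have the same nodes, promises and moves. So $\sigma$ respects $P'$, and Lemma~\ref{lem:absorb} applies.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $P=(H,g)$ be rigid and $\Ch_P\sqsubseteq\Dh$. Then $\Dh$ follows $H$, and $g_\Dh(h)\ge g(h)$ for all $H$-histories $h$. Moreover, $g_\Dh(h)\le p(\lambda)$ for every good lasso $\lambda$ from the last node of $h$.
\end{lemma}
\begin{proof}
Fix a witness for each non-terminal node. Let $\rho$ be an $H$-history or a good lasso from the initial node. Let $T$ be the tree obtained from the prefixes of $\rho$ by attaching, to each prefix that ends in a non-terminal node, the witness of that node.

The tree $T$ is regular, because $\rho$ is finite or ultimately periodic and only finitely many witnesses are used. A branch other than $\rho$ leaves $\rho$ at some point, so it ends in one of the finitely many witnesses attached up to that point. Hence $T$ is good, and $T\subseteq S_n$ for some $n$.

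All histories in $T$ are live for $\sigma_n$. Let $h$ be a prefix of $\rho$ that ends in a non-terminal node. Then $\sigma_n$ follows the witness attached at $h$, and $\cVal(h,\sigma_n)$ is at least its worth; for a finite witness this uses Lemma~\ref{lem:chain}(a). So $\cVal(h,\sigma_n)>\aVal(h)$. By Lemma~\ref{lem:split}(c), $\rho$ is compatible with every $\tau\succeq\sigma_n$, and thus with almost all members of $\Dh$.

Take for $\rho$ an $H$-history $h$. By Lemmas~\ref{lem:split}(b) and~\ref{lem:chain}(a), almost all members of $\Dh$ guarantee $g(h)$ after $h$. So $g_\Dh(h)\ge g(h)$. If $h$ ends in a terminal node, then $g(h)$ is the value of a hopeless vertex, so these members have no outcome after $h$ that pays more. By Lemma~\ref{lem:split}(b), neither has any earlier member compatible with $h$. Thus $\Dh$ follows $H$.

Finally, take for $\rho$ the continuation of $h$ along $\lambda$. It is an outcome of almost all members of $\Dh$, which gives $g_\Dh(h)\le p(\lambda)$.
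\end{proof}

\subsection{Raising promises}

The chain of a rigid plan can still be improved if it promises too little. A \emph{raising} of a plan $(H,g)$ is a plan $(H,g')$ with $g'\ge g$ and with the same good paths.

\begin{lemma}\label{lem:raise}
If $P'$ is a raising of a rigid plan $P$, then $P'$ is rigid and $\Ch_P\sqsubseteq\Ch_{P'}$.
\end{lemma}
\begin{proof}
Witnesses remain witnesses. The promise at a terminal node cannot increase, by Lemma~\ref{lem:chain}(b). Since $K_{P'}(\tau)\subseteq K_P(\tau)$, every strategy $\tau$ that respects $P$ respects $P'$. Apply Lemma~\ref{lem:absorb}.
\end{proof}

\begin{proposition}\label{prop:regular}
In a tame game with a regular payoff, every regular chain is below a maximal regular chain of the form $\Ch_P$. Here $P$ is a rigid plan whose promises are values of the payoff.
\end{proposition}
\begin{proof}
Let $\Ch$ be regular. By Lemma~\ref{lem:limit}(b), its outline with the promise $g_\Ch$ is a plan. By Lemma~\ref{lem:limit}(a), $\Ch$ is below the chain of this plan. Make the plan rigid by Lemma~\ref{lem:graft}. All promises so far are values of the payoff. Among the finitely many raisings with such promises, choose $P=(H,g)$ with $g$ pointwise maximal. By Lemma~\ref{lem:raise}, $P$ is rigid and $\Ch\sqsubseteq\Ch_P$.

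Let $\Ch_P\sqsubseteq\Dh$. By Lemma~\ref{lem:rigid}, $\Dh$ follows $H$ and $g_\Dh\ge g$. Lemma~\ref{lem:limit}(b), applied to $\Dh$, gives a plan $(H,\hat g)$ with $\hat g\ge g$. We show that it is a raising of $P$.

Let $\rho$ be a lasso that is good for $g$, and let $x$ be a node on it. Choose $h$ ending in $x$ with $g_\Dh(h)=\hat g(x)$. Applying Lemma~\ref{lem:rigid} to $h$ and a tail of $\rho$ from $x$ gives $\hat g(x)\le p(\rho)$. So $\rho$ is good for $\hat g$. The paths that are good for $g$ and bad for $\hat g$ thus form an $\omega$-regular set without lassos, which must be empty. Conversely, paths that are good for $\hat g$ are good for $g$.

By the choice of $g$ we have $\hat g=g$. Hence $g(h)\le g_\Dh(h)\le\hat g(h)=g(h)$ for all $H$-histories $h$, and Lemma~\ref{lem:limit}(a) gives $\Dh\sqsubseteq\Ch_P$. So $\Ch_P$ is maximal. The case $\Dh=\Ch_P$ shows that it is regular.
\end{proof}

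If we start from a single strategy, the best promise can be written down directly, and the payoff may have infinitely many values.

\begin{proposition}\label{prop:single}
In a tame game, every finite memory strategy is below a maximal chain of the form $\Ch_P$. Each promise of $P$ is the value $\aVal(v)$ of a vertex or the payoff of a lasso.
\end{proposition}
\begin{proof}
Give each node in the outline of the strategy the payoff guaranteed from that node as its promise. This is a plan without bad paths, and the strategy is below its chain by Lemma~\ref{lem:limit}(a). Let $(H,g_1)$ be the rigid plan obtained from it by Lemma~\ref{lem:graft}. Let $g(x)$ be the least of the following numbers:
\begin{itemize}
\item $\aVal(\bar r)$, for the roots $r$ reachable from $x$, including $x$ itself if it is a root;
\item the payoffs of the infinite paths from $x$ that contain no root.
\end{itemize}
There is at least one such number, since terminal nodes are roots. By (T3) the least one exists, and it suffices to consider lassos in the second item.

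We check that $P=(H,g)$ is a raising of $(H,g_1)$. Paths without roots are good for $g_1$. So $g\ge g_1$, with equality at the roots. Consider an edge from $x$ to $y$. If $x$ is a root, then $g(x)=g_1(x)\le g_1(y)\le g(y)$. Otherwise every number listed for $y$ is listed for $x$. So $g$ is a promise. A path with finitely many roots is good for both promises. On a path with infinitely many roots the two promises eventually agree, and so do the exits. Thus $P$ is a plan with the same good paths. By Lemma~\ref{lem:raise} it is rigid, and the given strategy is below $\Ch_P$.

Let $\Ch_P\sqsubseteq\Dh$, and let $h$ be an $H$-history ending in $x$. By Lemma~\ref{lem:rigid}, $\Dh$ follows $H$, we have $g_\Dh(h)\ge g(x)$, and $g_\Dh(h)$ is at most the payoff of any lasso from $x$ without roots. If an extension $h'$ of $h$ ends in a root $r$, then $g_\Dh(h)\le g_\Dh(h')\le\aVal(\bar r)$. Hence $g_\Dh(h)=g(x)$, and $\Dh\sqsubseteq\Ch_P$ by Lemma~\ref{lem:limit}(a).
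\end{proof}

\section{Realizing maximal chains with counters}

The chain of a plan can be built from any monitor. It remains to find monitors that are computed by counters.

\subsection{Regular payoffs}

Regularity of a chain is unaffected by the product that makes a game with a regular payoff tame. So we may state the main result for the original game.

\begin{theorem}\label{thm:main}
Consider a game with a regular payoff $f$ of index $k$. Every regular chain, and in particular every finite memory strategy and every uniform chain, is below a maximal regular chain realized by a $k$-counter automaton. If $f$ is co-B\"uchi, the maximal chain can be chosen uniform.
\end{theorem}
\begin{proof}
Pass to the product with automata for the thresholds, using $k$ pairs for the inner ones. A counter automaton for the product is also one for the original game. For each inner value $b$ we now have sets of vertices $(R^b_i,F^b_i)_{1\le i\le k}$ such that a path pays at least $b$ exactly if it satisfies this Streett condition.

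Let $P=(H,g)$ be given by Proposition~\ref{prop:regular}. Each non-terminal node $x$ is firm, so $g(x)\le\aVal(\bar x)<\max f$. Hence $g(x)$ is either $\min f$ or an inner value $b$. In the second case, let $x$ reset counter $i$ if $\bar x\in F_i^b$, and decrement it if $\bar x\in R^b_i\setminus F^b_i$. All other instructions are \emph{keep}.

Let $S_n$ be the set of $H$-histories that cause no alarm with parameter $n$. These are the histories in which no counter is decremented $n+1$ times without being reset in between. The $S_n$ are increasing regular trees, and we show that they form a monitor.

Consider a branch of $S_n$ with eventual promise $b$. If $b=\min f$, it is good. Otherwise it satisfies the Streett condition for $b$, since a violated pair would cause an alarm. So $S_n$ is a good tree.

Conversely, let $T$ be a good tree. Take an automaton for $T$, with $N$ states say, whose state determines the current node of $H$. Suppose that a history in $T$ decrements counter $i$ a total of $N+1$ times without a reset in between. Two of these decrements happen in the same state. Repeating the segment between them gives a branch of $T$. The promise is a constant $b$ on this cycle, which meets $R^b_i$ and avoids $F^b_i$. The branch is therefore bad, a contradiction. So $T\subseteq S_N$.

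To obtain the automaton, attach an outline of $\phi_x$ at each terminal node $x$, with all instructions \emph{keep}. For a node $x$ of $H$, let $\psi_x$ follow $H$ from $x$ up to the first exit $y$, possibly $x$ itself, and then play $\phi_y$. This $k$-counter automaton realizes $\Ch_P$.

If $f$ is co-B\"uchi, we use one pair with $F^b_1=\emptyset$ for each inner $b$, and get one counter without resets. In a parameterized automaton, the decision to access the counter depends on the memory state and not on the current vertex. To meet this convention, store the previous node in the memory and perform each decrement one step later. This replaces $S_n$ by the set of $H$-histories whose proper prefixes lie in $S_n$. That tree contains $S_n$ and has the same branches, so we again have a monitor.
\end{proof}

\subsection{Optimality of the counters}\label{sec:lower}

\begin{theorem}\label{thm:lower}
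Let $f$ be a prefix-independent regular payoff and $b$ an inner value. There are a game with payoff $f$ and a memoryless strategy $q$ with the following property. If a $k$-counter automaton realizes a maximal chain above $q$, then $L_b$ is recognized by a Streett automaton with $k$ pairs. If the counter automaton has no resets, then $L_b$ is recognized with a single pair $(R,\emptyset)$.
\end{theorem}
\begin{proof}
Since $f$ is regular and prefix-independent, there are non-empty words $z_-,z_0,z_+$ with $f(z_-^\omega)<b=f(z_0^\omega)<f(z_+^\omega)$. The game starts at a vertex $s$ of the protagonist. She either \emph{quits}, entering an absorbing cycle that spells $z_0$, or \emph{waits}, moving to a vertex $t$ of the antagonist. He either enters an absorbing cycle that spells $z_+$, or returns to $s$ through a vertex that carries a letter of his choice. The vertices $s$ and $t$ carry no letter. Let $q$ be the strategy that quits.

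For a strategy $\sigma$, let $W(\sigma)$ be the tree of words $u\in A^*$ such that $\sigma$ waits after every prefix of $u$, including $u$. Call $\sigma$ \emph{safe} if all branches of $W(\sigma)$ lie in $L_b$. This is equivalent to $q\preceq\sigma$. For safe strategies, Lemma~\ref{lem:split}(a) gives
\[\sigma\preceq\tau\iff W(\sigma)\subseteq W(\tau).\]
Indeed, at a split, the strategy that quits earns exactly $b$, while the one that waits earns at least $b$ and possibly more.

Let $(\sigma_n)$ be a maximal chain above $q$, so that almost all $\sigma_n$ are safe. Let $T\subseteq A^*$ be a regular tree with all branches in $L_b$. For large $n$, the strategies that wait exactly on $W(\sigma_n)\cup T$ are safe and have finite memory. They form a chain above $(\sigma_n)$. By maximality,
\begin{equation}\label{eq:cofinal}
T\subseteq W(\sigma_n)\quad\text{for almost all }n.
\end{equation}

Suppose that a $k$-counter automaton realizes $(\sigma_n)$. A given history causes no alarm if $n$ is large. So~\eqref{eq:cofinal}, applied to finite trees, shows that the outline of the automaton always waits. Its nodes labelled $s$ therefore form a complete deterministic automaton $\mathcal A$ over $A$, whose transitions are the rounds of the game. Let $R_i$ be the set of transitions during which counter $i$ is decremented, and $F_i$ the set of those during which it is reset. We use these as Streett pairs; they become sets of states if $\mathcal A$ remembers its last transition. We claim that $\mathcal A$ recognizes $L_b$. As both languages are $\omega$-regular, it suffices to consider words $uw^\omega$.

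If $\mathcal A$ accepts $uw^\omega$, then each counter that is decremented in the periodic part of the run is also reset there. So no alarm occurs for large $n$. The word is then a branch of $W(\sigma_n)$ for a safe $\sigma_n$, and lies in $L_b$.

If $\mathcal A$ rejects $uw^\omega$, then an alarm occurs along this word for every $n$. Suppose that nevertheless $uw^\omega\in L_b$. Let $m$ bound the number of nodes in the outlines of all $\psi_x$. Let $T$ be the tree of prefixes of the words $uw^jz_-^m$ with $j\in\N$. It is regular, and its only branch is $uw^\omega$. By~\eqref{eq:cofinal}, $T\subseteq W(\sigma_n)$ for some safe $\sigma_n$. Choose $j$ such that the alarm of $\sigma_n$ occurs within $uw^j$. Then some $\psi_x$ waits throughout the following $m$ copies of $z_-$. It is in the same node at two of their $m+1$ boundaries, so $\sigma_n$ waits along all of $uw^jz_-^\omega$. This word is not in $L_b$, which contradicts safety. The claim follows.

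Without resets all $F_i$ are empty, and the pairs can be merged into $(\bigcup_iR_i,\emptyset)$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the following.

\begin{corollary}\label{cor:exact}
Let $f$ be a prefix-independent regular payoff.
\begin{enumerate}
\item The index of $f$ is the least $k$ such that, in every game with payoff $f$, every finite memory strategy is below a maximal chain realized by a $k$-counter automaton.
\item The payoff $f$ is co-B\"uchi if and only if, in every game with payoff $f$, every finite memory strategy is below an admissible finite memory strategy or a maximal uniform chain.
\end{enumerate}
\end{corollary}

\begin{example}
The limit superior on $\{0,1,2\}^\omega$ has one inner threshold, which asks for infinitely many non-zero letters. It needs one Streett pair, and is not co-B\"uchi~\cite{Lan}. So one counter suffices, but parameterized automata do not.

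Three payoff values can require any number of counters. On the alphabet $\{1,\dots,2k+1\}$, let $f$ be $2$ if the largest letter seen infinitely often is $2k+1$, let it be $1$ if that letter is even, and let it be $0$ otherwise. Then $L_1$ is a parity condition with $k$ rejecting priorities separated by accepting ones. It needs exactly $k$ Streett pairs~\cite{Wag}.
\end{example}

\subsection{Mean payoffs}

An \emph{energy automaton} is defined like a $1$-counter automaton, except that each node $x$ carries an integer $d(x)$ as its instruction. With parameter $n$, visiting $x$ changes the counter from $e$ to $\min(n,e+d(x))$. The alarm occurs when the counter becomes negative.

\begin{theorem}\label{thm:mp}
In a mean-payoff game, every finite memory strategy is below a maximal chain realized by an energy automaton.
\end{theorem}
\begin{proof}
Let $P=(H,g)$ be given by Proposition~\ref{prop:single}. The values of vertices~\cite{EM} and the payoffs of lassos are rational, so the promises have a common denominator $D>0$. Put $d(x)=D\,(w(\bar x)-g(x))$, where $w$ is the weight. The $H$-histories that cause no alarm with parameter $n$ are those in which every segment has $d$-sum at least $-n$. They form increasing regular trees $S_n$.

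On a branch of $S_n$ with eventual promise $b$, the partial sums of $w-b$ are bounded below. So the branch is good.

Conversely, let $T$ be a good tree, with an automaton of $N$ states whose state determines the current node. Every cycle that this automaton can traverse within $T$ yields a branch, which is good. The promise is constant on the cycle, so its $d$-sum is non-negative. A segment of a history in $T$ decomposes into such cycles and at most $N$ further nodes. Hence $T\subseteq S_n$ for $n=N\max_x|d(x)|$.

So $(S_n)$ is a monitor. We assemble the automaton as in Theorem~\ref{thm:main}, with $d=0$ on the attached outlines.
\end{proof}

\subsection{Algorithmic properties}

We return to the setting of~\cite{BJPRV} and use one of its results. Given a generalised safety/reachability game and two parameterized automata realizing chains, it is decidable in polynomial time whether the first chain is below the second~\cite[Theorem~43]{BJPRV}.

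\begin{theorem}\label{thm:ptime}
Given a generalised safety/reachability game and a parameterized automaton realizing a chain $\Ch$, one can in polynomial time
\begin{enumerate}
\item construct a parameterized automaton realizing a maximal chain above $\Ch$;
\item decide whether $\Ch$ is maximal.
\end{enumerate}
\end{theorem}
\begin{proof}
The game is already tame. In Theorem~\ref{thm:main} we can take for $R^b_1$ the set of vertices of weight less than $b$. We go through the construction.

\emph{Basic tests.} The values $\aVal(v)$ and memoryless strategies attaining them are found by solving reachability and safety games. Exits and the strategies $\phi_x$ are found in the same way. To earn exactly $b\ne0$ one must reach a leaf of payoff $b$, and to earn exactly $0$ one must avoid all leaves of non-zero payoff. The proof of Lemma~\ref{lem:pi} then gives the hopeful vertices and the strategies $\pi_v$ by a search for simple lassos.

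In an outline with a promise, all infinite paths that end in the same strongly connected component have the same payoff and the same eventual promise. So each component that contains a cycle is good or bad as a whole. Bad paths visit exits infinitely often exactly if no bad component has a cycle without exits. It follows that firmness, and being a raising of a given plan, can be tested in polynomial time.

\emph{The first plan.} Let $H$ be the outline of the automaton. We need $g(x)=\lim_na_n(x)$ from Observation~\ref{obs:uniform}. The number $a_n(x)$ is the least of the payoffs of the infinite paths from $x$ with at most $n$ decrements, and of the values $\aVal(\bar y,\psi_y)$ for those $y$ that occur as the $(n+1)$-st decrementing node on a path from $x$. The sequence $a_n(x)$ is eventually constant. Hence $g(x)$ is the least of
\begin{itemize}
\item the payoffs of the cycles without decrements that are reachable from $x$;
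\item the values $\aVal(\bar y,\psi_y)$, for the decrementing nodes $y$ reachable from $x$ through a cycle that contains a decrement.
\end{itemize}
Both are found by graph search. Lemma~\ref{lem:graft} then yields a rigid plan of polynomial size.

\emph{Raising.} For a plan $(H,g)$, a node $x$ and a payoff value $b>g(x)$, let $g_{x,b}$ be $\max(g,b)$ on the nodes reachable from $x$, and $g$ elsewhere. We claim that if there is a raising $(H,g')$ with $g'\neq g$ whose promises are payoff values, then some $(H,g_{x,b})$ is a raising.

Among the nodes with $g'(x)>g(x)$, choose one for which $b=g'(x)$ is largest. A node $y$ reachable from $x$ has $g'(y)\ge b$, and if $g'(y)>b$ then $g'(y)=g(y)$. So $g_{x,b}$ agrees with $g'$ on the nodes reachable from $x$, and with $g$ elsewhere. It is therefore a promise. Each infinite path eventually stays in one of these two parts, so $(H,g_{x,b})$ is a plan with the same good paths. This proves the claim.

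We try the polynomially many pairs $(x,b)$, apply one that gives a raising, and repeat. Each step increases some promise, so after polynomially many steps we reach a plan as chosen in Proposition~\ref{prop:regular}. The proof of Theorem~\ref{thm:main} turns it into a parameterized automaton of polynomial size, which realizes a maximal chain $\Dh$ above $\Ch$.

Finally, $\Ch$ is maximal if and only if $\Dh\sqsubseteq\Ch$. This is decided by the result quoted above.
\end{proof}

\section{Conclusions and outlook}

For regular payoffs, every regular chain is below a maximal one with a simple description: follow a fixed finite memory behaviour, and give up at the next exit once a counter has run out. For prefix-independent regular payoffs, the number of counters and the need for resets are determined by the acceptance conditions of the inner thresholds.

Several questions remain. For mean payoffs we started only from single strategies, because Lemma~\ref{lem:limit}(b) needs finitely many values. We do not know whether Theorem~\ref{thm:mp} extends to regular chains. Payoffs whose antagonistic values cannot be attained with finite memory, such as mean-payoff parity, fall outside our method. We also leave open the complexity of deciding maximality beyond generalised safety/reachability games.

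\end{document}
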